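# Greedy Partitioning Is Optimal to Within a Constant in Trellises and Composite Networks with Smooth Independent Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—A composite node partitions the joint alphabet of several variables into a few bins. Such nodes can be nested into a tree-shaped network that reads each feature once; a decision trellis is one example. We determine the least excess risk of every such network, up to a constant factor that is independent of its shape, its size, and its numbers of bins. The greedy design, which optimizes one partition at a time, attains this value. The result covers additive regression under squared error, and classification with conditionally independent features under the log likelihood or Gini loss. It assumes that the features supply smooth, light-tailed evidence of bounded total strength, and that the number of bins does not decrease toward the output. Let $d$ be the number of regression variables, or the number of classes less one. With $n$ equally informative features and $K$ bins per node, the excess risk has order $\min\{1,nK^{-2/d}\}$ for a trellis, and $\min\{1,K^{-2/d}\log n\}$ for the best network of pairwise combinations. We also show that the first expression is the worst-case rate for trellises over all conditionally independent features, for every bounded loss that does not separate into unrelated problems.**

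***Index Terms*—Composite nodes, decision trellises, greedy algorithms, information divergence, quantization.**

## I. Introduction

A COMPOSITE network is a rooted tree whose leaves are features $X_1,\dots,X_n$. Each internal node $v$ treats the variables of its children as one variable with a large alphabet, partitions that alphabet into at most $K_v$ bins, and passes the bin index $S_v$ to its parent. A prediction of $Y$ is made from the index at the root. The *excess risk* is the least expected loss of such a prediction, minus the Bayes risk given all the features.

For example, let the first node partition $X_1$, and let the $t$th node combine the previous index with $X_t$. This is a decision trellis, and $K_t$ is the width of its $t$th layer. Alternatively, one may combine the features in pairs, then the pairs in pairs, and so on.

In 1991, Chou [1, Section V] proposed variable combinations, nested composite nodes, and trellises as applications of his partitioning algorithm. Composite networks are a common form of these constructions in which no feature is read twice. Chou's procedure makes each partition as good as possible without regard to later ones, and he pointed out that this greediness leaves the trellis without a performance guarantee. A joint design can indeed do things that a greedy one overlooks. If the children of a node round their evidence to a common lattice, for instance, their parent may be able to add the results with no loss. Can such cooperation keep the losses of many nodes from accumulating?

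For one partition, the answer is a power law. The loss has order $K^{-2/d}$, as in the approximation of convex bodies [2], [3] and in vector quantization [4]. Kartowsky and Tal [5] proved the corresponding upper bound for the log likelihood loss and an arbitrary source.

For many partitions, much of the literature concerns features of fixed strength and the decay of the error probability [6]–[8]. Three lines of work are closer to ours. In 2017, Yang *et al.* [9] showed that squared errors add in a tree that sums independent Gaussian vectors. Their rate bounds become tight for long blocks and a fixed network as the distortion tends to zero. In 2019, Jain *et al.* [10] showed that finite messages are strictly weaker than belief propagation for reconstruction on regular trees, using the distance between a finitely valued variable and a Gaussian. In 2020 and 2021, Braverman *et al.* [11], [12] proved that a trellis needs polynomial width to detect a bias of order $n^{-1/2}$ in $n$ coin tosses, and located the bias at which this need begins. See [13] for a survey. To our knowledge, no earlier result gives the order of the excess risk uniformly over networks.

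The present paper does so. Suppose feature $i$ carries a share $w_i>0$ of the evidence, in a sense made precise below, with $\sum_i w_i=1$. Let $w(v)$ be the total weight of the leaves below $v$. If $v$ has internal children, call a heaviest one its *main child*. Let $b(v)$ be $w(v)$ minus the weight of the main child, or $w(v)$ if there is none. Node $v$ can either discard everything but its main child, or round all its evidence to $K_v$ values. This suggests the price

$$a(v)=\min\{b(v),\;w(v)K_v^{-2/d}\}.\tag{1}$$

A whole subtree can also be abandoned at the price of its weight. Accordingly, put

$$\Phi=\min_{\mathcal P}\Big\{\sum_{v\in\mathcal P}w(v)+\sum_{v\text{ not in or below }\mathcal P}a(v)\Big\},\tag{2}$$

where the sums are over internal nodes, and $\mathcal P$ ranges over sets of internal nodes none of which lies below another. Under the assumptions of Section II, we prove that both the best design and the greedy design have excess risk of order $\Phi$.

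Section II defines evidence and divergence. Section III proves the main theorem and gives the design algorithm. Section IV treats trellises with arbitrary conditionally independent features and more general losses. Section V finds the best shape for a network and discusses categorical features. Section VI concludes. Two analytic matters are left to the Appendices.

## II. Evidence, Impurity, and Divergence

We treat two settings together. Below, $S$ denotes a function of some group of features, and the *weight* of $S$ is the total weight of that group.

In *regression*, the features are independent, $Y\in\mathbb R^d$ has finite variance, and $E[Y\mid X_1,\dots,X_n]=\sum_iV_i$, where $V_i$ is a zero-mean function of $X_i$. The loss is squared error. The *evidence* in $S$ is $V(S)=E[Y\mid S]$. We put $\eta(z)=z$ and $F(x)=|x|^2$.

In *classification*, there are $M=d+1$ classes with positive prior $\pi$. The features are independent given the class, and the class distributions $P_1,\dots,P_M$ are mutually absolutely continuous. All expectations are taken under $P_M$. The evidence $V(S)\in\mathbb R^d$ is the vector of log likelihood ratios of $S$ for classes $1,\dots,d$ against class $M$, and $V_i=V(X_i)$. For a nonnegative finite loss $\ell$, the impurity of a vector $x$ of class masses is

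$$\phi(x)=\inf_{\hat y}\sum_y x_y\,\ell(y,\hat y).$$

We put $\eta(z)=e^z$ and $F(x)=-\phi(\pi\circ(x,1))$. Here $\circ$ and the exponential act componentwise.

We call the loss *regular* if $\phi$ is twice continuously differentiable for $x>0$, the form $q_x(h)=-(x\circ h)'\nabla^2\phi(x)(x\circ h)$ is positive for nonconstant $h$, and

$$q_{x\circ e^z}(h)\le Ce^{C|z|}q_x(h)\qquad\text{for all }x>0\text{ and }z,h\in\mathbb R^M.\tag{3}$$

The log likelihood and Gini losses are regular (Appendix A). Regularity is assumed everywhere except in Section IV.

The two settings share three properties. Evidence from disjoint groups of features is independent and adds. If $S'$ is a function of $S$, then $\eta(V(S'))=E[\eta(V(S))\mid S']$. Finally, the least risk attainable from $S$ is a constant minus $EF(\eta(V(S)))$.

Let $k=d/2+3$, and write $\widehat V(\xi)=Ee^{\sqrt{-1}\,\xi\cdot V}$. Our assumptions on the features are that, for some constant $L$, every $i$, and every coordinate $m$,

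$$Ee^{\lambda V_{i,m}}\le e^{Lw_i\lambda^2}\quad(|\lambda|\ge1),\tag{4}$$

$$|\widehat V_i(\xi)|\le(1+w_i|\xi|^2/L)^{-2k}\quad(\xi\in\mathbb R^d).\tag{5}$$

Thus $V_i/\sqrt{w_i}$ has light tails and a smooth density in all $d$ directions. In classification, for example, both conditions hold when $X_i$ is $N(\sqrt{w_i}\,\theta_y,I)$ in class $y$, with fixed affinely independent $\theta_1,\dots,\theta_M$.

The letters $c,C$ denote positive constants, changing from line to line, that depend only on $d$, $L$, $\pi$, and the loss. A subscript $R$ allows dependence on $R$ as well. The sign $\asymp$ means equality up to such constants.

By Jensen's inequality, (4) passes to the evidence $V$ in any $S$ of weight $w$, with $w$ in place of $w_i$. Since $w\le1$, the choices $\lambda=\pm1$ and Chernoff's bound give

$$|EV|\le Cw,\qquad P(|V|>r\sqrt w)\le Ce^{-cr^2}.\tag{6}$$

Next we define the divergence. For $x=\eta(z)$ and $x'=\eta(z')$, let

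$$B(z,z')=F(x)-F(x')-\nabla F(x')\cdot(x-x').$$

Replacing $S$ by a function $S'$ of it raises the least risk by

$$\Delta(S,S')=EB(V(S),V(S')).$$

This is the quantity $\Delta_2$ of [1]. By the centroid condition of [1], it can only increase if $V(S')$ is replaced by another function of $S'$.

The eigenvalues of $\nabla^2F(\eta(z))$ lie between $ce^{-C|z|}$ and $Ce^{C|z|}$, by (3). Also $B(z,z')=\int_0^{|x-x'|}\tau f''(\tau)\,d\tau$, where $f$ is $F$ along the segment from $x$ to $x'$, parametrized by length. Hence

$$B(z,z')\le Ce^{C|z|+C|z'|}|z-z'|^2.\tag{7}$$

Keeping only a short piece at one end of the segment gives

$$B(z,z')\ge c_R\min\{|z-z'|^2,1\}\quad\text{if }|z|\le R\text{ or }|z'|\le R,\tag{8}$$

$$B(z,z')\ge c_R|\eta(z)-\eta(z')|\quad\text{if }|z'|\le R\text{ and }|z-z'|\ge1.\tag{9}$$

These two lower bounds use only that $\nabla^2F$ is positive definite, uniformly on compact sets.

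Now fix a network and its partitions, and put $S_u=X_i$ when $u$ is leaf $i$. We assume that $K_v$ does not decrease toward the root. We exclude nodes whose only child is internal, since they add nothing; thus $b(v)>0$. Let $\delta_v$ be the divergence $\Delta$ from the tuple of variables at the children of $v$ to $S_v$. Let $D(v)$ be the sum of $\delta_u$ over the internal nodes $u$ at or below $v$.

A *crown* of $v$ is a connected set $A$ of internal nodes whose top node is $v$. Its *frontier* $\partial A$ consists of the children of its members that lie outside $A$. Divergence is additive over crowns, up to constants:

$$\Delta\big((S_u)_{u\in\partial A},\,S_v\big)\asymp\sum_{u\in A}\delta_u.\tag{10}$$

To see this, pass from the frontier to $v$ by applying one partition at a time. The step at $u$ takes place in the presence of independent evidence $V$ from other features, which shifts both arguments of $B$ by $V$. By (3), the shift changes $B$ by a factor between $ce^{-C|V|}$ and $Ce^{C|V|}$. In regression it has no effect. Averaging with (6) shows that the step raises the risk by an amount $\asymp\delta_u$, and (10) follows by summing.

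In particular, the excess risk is $\asymp D(\mathrm{root})$.

## III. Optimal Partitioning in a Network

We first bound the greedy design from above. We then bound every design from below, by cutting the network into chains and showing that the losses along a chain must accumulate.

### A. The Greedy Design

Let $V$ be evidence of weight $w$, and let $J=\lceil\lfloor K^{1/d}\rfloor/2\rceil$. Round each coordinate of $V$ toward zero, to one of the $2J-1$ levels $\pm\sqrt w\log(J/j)$, $1\le j\le J$. This uses at most $K$ bins, and the error in each coordinate is at most $\sqrt w\,e^{|V|/\sqrt w}/J$. By (6), (7), and the centroid condition, this partition has

$$\Delta\le CwK^{-2/d}.\tag{11}$$

A node may instead copy the index of its main child. By (11) with $K=1$ and the shift argument above, this costs at most $Cb(v)$. So whatever has been done below $v$, some partition at $v$ has $\delta_v\le Ca(v)$.

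Moreover, every design has $D(v)\le Cw(v)$, by (10) and (11) with $K=1$. Apply this to the nodes of the minimizing $\mathcal P$ in (2). It follows that a design that minimizes each $\delta_v$ in turn has excess risk at most $C\Phi$.

### B. Smoothing an Input

Call evidence $T$ of weight $w$ *smooth* if

$$|\widehat T(\xi)|\le(1+cw|\xi|^2)^{-k}\quad\text{for all }\xi,\tag{12}$$

with a fixed small $c$. Since $\prod(1+x_j)\ge1+\sum x_j$ for $x_j\ge0$, sums of smooth evidence from disjoint groups are smooth with the same $c$.

The evidence at an internal node is discrete. We could make it smooth by looking back to the leaves, but we would then be charged for every loss in the subtree, and the same losses would be charged again at higher levels. We show that it suffices to look back at a sparse set of places.

First consider an internal node $u$ of weight $w$. Put $V=V(S_u)$, and let $W$ be the sum of the $V_i$ below $u$. Separate the event that $|V|,|W|\le R$ from its complement. Then (6), (8), and (10) give, for $R\ge1$,

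$$E|V-W|^2\le C_RD(u)+Cwe^{-cR^2}.$$

If $V'$ is an independent copy of $V$, then $1-|\widehat V(\xi)|^2=2E\sin^2(\xi\cdot(V-V')/2)$. The triangle inequality therefore yields

$$\sqrt{1-|\widehat V(\xi)|^2}\ge\sqrt{1-|\widehat W(\xi)|^2}-|\xi|\sqrt{2E|V-W|^2}.$$

By (5), the first term on the right is at least $c\sqrt w|\xi|$ when $w|\xi|^2\le1$. Choose $R$ large, and then a constant $\epsilon_1$ small. We obtain

$$|\widehat V(\xi)|\le(1+cw|\xi|^2)^{-2k}\quad\text{if }D(u)\le\epsilon_1w\text{ and }w|\xi|^2\le1.\tag{13}$$

For a leaf, this bound holds for all $\xi$.

Now let $s$ be an internal node with $D(s)\le\epsilon_0w(s)$, where $\epsilon_0=\epsilon_1/16$. Lay the leaves below $s$ side by side in $[0,1)$, in tree order, so that each node $u$ occupies an interval $I_u$ of length $w(u)/w(s)$. For $x\in[0,1/2]$, let $A(x)$ be the set of internal nodes whose intervals contain one of the points

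$$x+1/3,\quad x+1/4,\quad x+1/5,\quad\dots$$

This is a crown of $s$. We choose $x$ to have two properties.

First, let $\Theta$ be the union of the intervals of internal nodes with $D(u)>\epsilon_1w(u)$. The highest such nodes have disjoint subtrees, so $|\Theta|\le1/16$. The one-sided maximal inequality [14] states that, outside a set of $x$ of measure at most $2|\Theta|$, we have $|\Theta\cap(x,x+h)|\le h/2$ for every $h>0$.

Second, the set of $x$ with $u\in A(x)$ has measure at most $3\sqrt{|I_u|}$. Indeed, the indices $j\le|I_u|^{-1/2}$ contribute $|I_u|$ each, and the remaining numbers $1/j$ lie in an interval of length $\sqrt{|I_u|}$. By Markov's inequality, outside a set of $x$ of measure at most $1/8$,

$$\sum_{u\in A(x)}\delta_u\le24\sum_{u\text{ at or below }s}\delta_u\sqrt{w(u)/w(s)}.\tag{14}$$

Fix an $x$ with both properties, and let $T$ be the evidence at the frontier of $A(x)$. Given $\xi$, put $\zeta=\sqrt{w(s)}\,|\xi|$ and $j=\max\{3,\lceil\zeta\rceil\}$. Consider the frontier nodes whose intervals meet $(x,x+1/j)\setminus\Theta$. Their total weight is at least $w(s)/(2j)$.

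Any internal node $u$ among them has $D(u)\le\epsilon_1w(u)$. Its interval lies between two consecutive chosen points, so $|I_u|\le j^{-2}$ and $w(u)|\xi|^2\le1$. Thus (13) applies to all these nodes, and by independence

$$|\widehat T(\xi)|\le(1+c\zeta^2/j)^{-2k}\le(1+c'\zeta^2)^{-k}.$$

We have shown the following.

*Lemma (Smoothing):* If $D(s)\le\epsilon_0w(s)$, then $s$ has a crown that satisfies (14) and whose frontier evidence is smooth.

### C. Losses Along a Chain

Let $U_1,\dots,U_m$ be functions of disjoint groups of features, with weights $b_t>0$ and smooth evidence $T_t$. Put $s_t=b_1+\dots+b_t$ and $s_0=0$. Let $S_0$ be constant, and let $S_t$ be a function of $(S_{t-1},U_t)$ with at most $K_t$ values. Write

$$Z_t=V(S_t),\qquad Z_t^-=Z_{t-1}+T_t,\qquad\gamma_t=EB(Z_t^-,Z_t).$$

We shall prove that

$$\sum_t\min\{b_t,\;s_tK_t^{-2/d}\}\le C\sum_t\gamma_t.\tag{15}$$

Step $t$ can be cheap only if $Z_t^-$ is concentrated near $K_t$ points. We show that earlier steps must pay for any such concentration. The method, which combines a weak type inequality with the positivity of a measure, follows an idea used by De Philippis and Rindler [15] to prove absolute continuity.

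*1) The effect of one partition.* There are finite signed measures $\sigma_{j,\alpha}$, indexed by multi-indices with $|\alpha|\le2$, such that

$$Eg(Z_j^-)-Eg(Z_j)=\sum_{|\alpha|\le2}\int\partial^\alpha g\,d\sigma_{j,\alpha}\tag{16}$$

for every $g$ with bounded continuous derivatives up to order two, and

$$|\sigma_{j,\alpha}|(\{|z|\le R\})\le C_R\gamma_j,\qquad\sum_{j<t}\|\sigma_{j,\alpha}\|\le Cs_t.\tag{17}$$

Here $\|\cdot\|$ is total variation. To construct them, put $H=H_j=Z_j^--Z_j$.

In regression, $E[H\mid S_j]=0$. Taylor's formula with integral remainder gives (16), with mass at most $CE|H|^2=C\gamma_j$. Also $\sum_{j<t}\gamma_j\le\sum_{j<t}E|T_j|^2\le Cs_t$.

In classification, $E[e^H-1\mid S_j]=0$, so the left side of (16) is the expectation of

$$g(Z_j^-)-g(Z_j)-\nabla g(Z_j)\cdot(e^H-1).$$

When $|H|\le1$, expand by Taylor's formula. This gives first and second derivatives of $g$ on the segment from $Z_j$ to $Z_j^-$, with mass at most $C|H|^2$. When $|H|>1$, keep the three terms as they stand. They have unit masses at $Z_j^-$ and $Z_j$, and mass at most $C|e^H-1|$ at $Z_j$. The first bound in (17) now follows from (8) and (9).

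In both cases the mass is at most $C\sum_l(e^{H_l}-1-H_l)$, where $l$ runs over coordinates. The expectation of this sum is $-\sum_lEH_l$. Since $\sum_{j<t}EH_j=\sum_{j<t}ET_j-EZ_{t-1}$, the second bound in (17) follows from (6).

*2) The density before a partition.* For $j<t$, let $p_{j,t}$ be the density of $T_{j+1}+\dots+T_t$. The density of $Z_t^-$ is $f_t(x)=Ep_{t-1,t}(x-Z_{t-1})$. For $1\le j<t$ we have $Ep_{j-1,t}(x-Z_{j-1})=Ep_{j,t}(x-Z_j^-)$. Telescoping and using (16), we find

$$f_t=p_{0,t}-\sum_{j=1}^{t-1}\sum_{|\alpha|\le2}(-1)^{|\alpha|}\,\partial^\alpha p_{j,t}*\sigma_{j,\alpha}.\tag{18}$$

Appendix B proves two facts about these kernels. With $\tau=s_t-s_j$,

$$|\partial^\alpha p_{j,t}(x)|\le C\tau^{-(d+|\alpha|)/2}e^{-c|x|^2/\tau}\qquad(|\alpha|\le3).\tag{19}$$

For any finite signed measures $\sigma_j$, any $|\alpha|\le2$, and any $\lambda>0$,

$$\sum_tb_t\,\Big|\Big\{x:\Big|\sum_{j<t}\partial^\alpha p_{j,t}*\sigma_j(x)\Big|>\lambda\Big\}\Big|\le\frac C\lambda\sum_j\|\sigma_j\|.\tag{20}$$

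The outer bars denote Lebesgue measure.

*3) Concentration is rare.* Let $\epsilon_2$ be a small constant, chosen below. Let $t_0$ be the last index with $\gamma_1+\dots+\gamma_{t_0}>\epsilon_2s_{t_0}$, or zero if there is none. The terms $t\le t_0$ contribute at most $s_{t_0}\le\sum\gamma_t/\epsilon_2$ to the left side of (15).

Fix $h\in\{1,1/2,1/4,\dots\}$, and consider the indices $t>t_0$ with $h/2<s_t\le h$. Put

$$\Gamma_h=\sum_{j:\;h/4<s_j\le h}\gamma_j.$$

By (6), there is a constant $r$ such that the ball $\Omega=\{|x|\le r\sqrt h\}$ has mass at least $3/4$ under $p_{0,t}$. Let $\lambda=1/(16|\Omega|)$, so that $\lambda\asymp h^{-d/2}$. For $x\in\Omega$, divide the double sum in (18) into three parts.

- The parts of the measures outside $\{|z|\le R\}$ contribute at most $Ce^{-cR^2}$ when $R\ge2r+1$, by (17) and (19). Fix $R$ so that this is at most $\lambda$.
- The remaining parts with $s_j\le h/4$ contribute at most $C_Rh^{-(d+2)/2}\epsilon_2h$, because $t>t_0$ and $s_t-s_j\ge h/4$. Fix $\epsilon_2$ so that this is at most $\lambda$.
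- The rest exceeds $\lambda$ in absolute value only on a set $E_t$. By (17) and (20), $\sum_tb_t|E_t|\le Ch^{d/2}\Gamma_h$.

The choices of $R$ and $\epsilon_2$ do not depend on $h$. We conclude that $f_t\ge p_{0,t}-3\lambda$ on $\Omega\setminus E_t$, while $f_t\ge0$ everywhere.

Let $N_t$ be the set of points within distance $\rho_t=c_0\sqrt h\,K_t^{-1/d}$ of some value of $Z_t$. Then $|N_t|\le Cc_0^dh^{d/2}$. Since $p_{0,t}\le Ch^{-d/2}$, a small constant $c_0\le1$ gives

$$P(Z_t^-\in\Omega\setminus N_t)\ge\frac34-\frac3{16}-\frac1{16}-Ch^{-d/2}|E_t|.$$

So either this probability is at least $1/4$, or $|E_t|\ge ch^{d/2}$. In the first case, (8) gives $\gamma_t\ge c\rho_t^2\ge cs_tK_t^{-2/d}$. The indices in the second case have $\sum b_t\le C\Gamma_h$.

Hence the indices under consideration contribute at most $C\Gamma_h$ to (15). Each $\gamma_j$ occurs in at most two of the sums $\Gamma_h$. Summing over $h$ proves the following.

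*Lemma (Chain):* Every chain with smooth inputs satisfies (15). In classification this remains true if step $t$ uses its own nonnegative divergence $B_t$, provided that (8) and (9) hold with constants independent of $t$.

### D. The Whole Network

Take any design. Joining each node to its main child divides the internal nodes into chains. Call an internal node a *side node* if it is neither the root nor a main child. A side node has at most half the weight of its parent.

Let $\mathcal P$ consist of the highest side nodes $s$ with $D(s)>\epsilon_0w(s)$. Their subtrees are disjoint, so

$$\sum_{s\in\mathcal P}w(s)\le D(\mathrm{root})/\epsilon_0.$$

Consider a chain $v_1,\dots,v_m$, listed from the bottom, that is not in or below $\mathcal P$. To each side child $s$ of a node of this chain, assign a crown $A_s$. If $s\in\mathcal P$, take all the internal nodes of its subtree. Otherwise, take the crown given by the Smoothing Lemma.

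Let $U_t$ consist of the leaf children of $v_t$ together with the frontier variables of the crowns of its side children. Then $U_t$ has weight $b(v_t)$ and smooth evidence. The index $S_{v_t}$ is a function of $U_t$ and the preceding index in the chain, and $s_t=w(v_t)$. By (10),

$$\gamma_t\le C\Big(\delta_{v_t}+\sum_{s\text{ side child of }v_t}\;\sum_{u\in A_s}\delta_u\Big).$$

Apply the Chain Lemma, sum over the chains, and use (14):

$$\sum_{v\text{ not in or below }\mathcal P}a(v)\le CD(\mathrm{root})+C\sum_u\delta_u\sum_{s\text{ side node at or above }u}\sqrt{\frac{w(u)}{w(s)}}.$$

The weights of successive side nodes above $u$ at least double, so the inner sum is less than $4$. Therefore $\Phi\le CD(\mathrm{root})$. Together with Section III-A, this proves our main result.

*Theorem (Network Partitioning):* Consider additive regression with independent features under squared error, or classification with conditionally independent features under a regular loss. Assume (4) and (5) with $\sum_iw_i=1$, and let $K_v$ be nondecreasing toward the root. Then every choice of partitions has excess risk at least $c\Phi$, and the greedy choice has excess risk at most $C\Phi$. The constants depend only on $d$, $L$, the prior, and the loss.

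The upper bound used only two explicit partitions at each node. It therefore holds for the following procedure, which requires no exact optimization.

*Algorithm (Network Design):* Visit the internal nodes from the leaves to the root. At each node, perform two steps.

1) Start from the rounding partition of Section III-A or from the index of the main child, whichever has the smaller divergence.
2) Apply any number of iterations of the partitioning algorithm of [1].

The second step never increases the divergence. The resulting network is thus within a constant factor of the best joint design.

## IV. Application to Decision Trellises

For a trellis of width $K$ with $w_i=1/n$, the $t$th node has price $\min\{1,tK^{-2/d}\}/n$. Abandoning the first $t$ nodes costs $t/n$ and saves no more than that. Hence $\Phi\asymp\min\{1,nK^{-2/d}\}$.

We now show that this is the worst-case rate for classification, without (4) and (5), and for losses such as the misclassification error that are not regular. For a set $J$ of classes, let $x^J$ be $x$ with the other coordinates set to zero. Say that a loss *separates* if, for some nonempty proper subset $J$,

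$$\phi(x)=\phi(x^J)+\phi(x^{J^c})\qquad\text{for all }x>0.$$

This means that it is never useful to know whether the class lies in $J$. The misclassification, Gini, and log likelihood losses do not separate.

Let $R_t$ be the Bayes risk given $(S_t,X_{t+1},\dots,X_n)$. This sequence is nondecreasing, and the excess risk is $R_n-R_0$.

For the upper bound, first let the loss take values in $[0,1]$. Consider the vectors of class-conditional risks of randomized rules based on $X_{t+1},\dots,X_n$. Their closure is a convex set $\mathcal K\subset[0,1]^M$. By conditional independence, $R_{t-1}$ is the average of $\min_{r\in\mathcal K}p\cdot r$, where $p$ is the posterior given $(S_{t-1},X_t)$.

Every compact convex subset of $[0,1]^M$ contains $K$ points whose convex hull is within Hausdorff distance $C_MK^{-2/(M-1)}$ of it [3]. Assign each outcome of $(S_{t-1},X_t)$ to the one of these points that minimizes $p\cdot r$. Then $R_t-R_{t-1}\le CK^{-2/d}$.

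For the log likelihood loss, conditional independence gives

$$R_t-R_{t-1}=I(Y;S_{t-1},X_t\mid S_t,X_{t+1},\dots,X_n)\le I(Y;S_{t-1},X_t\mid S_t).$$

The greedy partition minimizes the right side. By [5, Theorem 1], this minimum is at most $C_MK^{-2/(M-1)}$ for every finite alphabet when $K\ge2M$. For smaller $K$, the bound $\log M$ suffices. In both cases the total excess risk is also bounded by a constant.

For the lower bound, take the uniform prior. In class $y\le d$, let $X_t$ be Gaussian in $\mathbb R^d$ with covariance $I/n$ and mean $1/n$ times the $y$th unit vector. In class $M$, let its mean be zero. Then (4) and (5) hold with $w_i=1/n$. Put

$$\phi_s(x)=E\phi(x\circ\Lambda_s),\qquad\Lambda_s=\big(e^{\sqrt sG_1-s/2},\dots,e^{\sqrt sG_d-s/2},1\big),$$

where the $G_l$ are independent standard Gaussians. The features after the $t$th have likelihood ratios distributed as $\Lambda_{1-t/n}$. Therefore

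$$R_t-R_{t-1}=EB_t(Z_t^-,Z_t),$$

where $B_t$ is the divergence of $F_t(x)=-\phi_{1-t/n}(x,1)/M$.

Appendix A shows that if the loss does not separate, these functions have positive definite Hessians, uniformly on compact sets for $t\le n/2$. So (8) and (9) hold uniformly. The Chain Lemma, applied to the first $\lfloor n/2\rfloor$ layers, gives excess risk at least $c\min\{1,nK^{-2/d}\}$.

Finally, bin the Gaussian features more and more finely. The Bayes risks converge to the Gaussian one by martingale convergence, since $\phi$ is continuous for $x>0$ and bounded by a linear function. A trellis for the binned features is also a trellis for the original ones. We have proved the following.

*Theorem (Trellis Width):* Fix $M\ge2$ classes and a loss that is either the log likelihood, or bounded and not separating. For $n\ge2$ and $K\ge1$, consider the least excess risk of a trellis of width $K$ that reads $X_1,\dots,X_n$ once, in order. Its supremum over all priors and all conditionally independent features with finite alphabets is

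$$\asymp\min\{1,\;nK^{-2/(M-1)}\},$$

with constants depending only on $M$ and the loss. For the log likelihood loss, choosing the optimal partition greedily at each layer attains the upper bound.

## V. Further Applications

We return to the assumptions of the Network Partitioning Theorem. Let $K$ be the number of bins at the root, and put $\rho=K^{-2/d}$. Along the chain through the root, the $b(v)$ sum to one, and $a(v)\ge\rho b(v)$. Hence $\Phi\ge\rho$.

### A. The Best Order of Combination

Suppose that $n\ge2$, that every node has $K$ bins and at most two children, and that the shape may be chosen freely. We claim that the least excess risk has order

$$\sum_iw_i\min\{1,\;\rho\log(2/w_i)\}.\tag{21}$$

For the lower bound, let $v$ have two children, the lighter of weight $w'$. Then $a(v)\ge\min\{w',\rho w(v)\}$. Since $\log x\le x-1$, each child $u$ of $v$ satisfies

$$w(u)\min\{1,\;\rho\log(w(v)/w(u))\}\le a(v).$$

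The logarithms along the path from the root to leaf $i$ sum to $\log(1/w_i)$, and $\min\{1,\cdot\}$ is subadditive. Leaves below $\mathcal P$ are paid for in full in (2). Thus $2\Phi\ge\sum_iw_i\min\{1,\rho\log(1/w_i)\}$. Combining this with $\Phi\ge\rho$ gives the lower bound.

For the upper bound, Kraft's inequality provides a binary tree in which leaf $i$ has depth $l_i\le\lceil\log_2(1/w_i)\rceil$. Let $\mathcal P$ be its internal nodes at depth $\lceil1/\rho\rceil$, and use $a(v)\le\rho w(v)$. Leaf $i$ is then charged at most $3w_i\min\{1,\rho l_i\}$. This proves (21).

When no term is truncated, (21) has the order of $K^{-2/d}$ times one plus the entropy of the weights. For equal weights and a sufficiently small target $\epsilon$, the number of bins that is necessary and sufficient is as follows.

| Shape | Order of $K$ for excess risk $\epsilon$ |
|---|---|
| One node reading all features | $(1/\epsilon)^{d/2}$ |
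| Best network of pairwise combinations | $((\log n)/\epsilon)^{d/2}$ |
| Trellis | $(n/\epsilon)^{d/2}$ |

### B. Categorical Features

Some condition like (5) is needed for the lower bound. In scalar regression with $V_i=\pm n^{-1/2}$, a trellis of width $n+1$ loses nothing.

The theorem does persist for categorical features with large alphabets. Bin each smooth feature into $N$ letters as in (11). By the argument for (10), this raises the Bayes risk by at most $CN^{-2/d}$. The binned features still satisfy (4), which is all that the upper bound used. Any network on them is also a network on the original features, so its excess over the new Bayes risk is at least $c\Phi-CN^{-2/d}$. Since $\Phi\ge K^{-2/d}$, both bounds hold once $N$ exceeds a constant multiple of $K$.

## VI. Summary and Conclusion

For smooth independent evidence of bounded total strength, formula (2) gives the order of the least excess risk of every composite network. Cooperation can remove the loss at an individual node, but it reduces the total by at most a constant factor. The shape of the network matters far more: with equal weights, the number of bins needed changes from polynomial to polylogarithmic in $n$.

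The constants depend on the dimension, and we have not tried to make them small. The distribution is assumed known. Networks that test a feature repeatedly, or that send one index to several parents, are outside our results.

## Appendix A
## Curvature of Some Common Impurities

*Log Likelihood*

Let $\Sigma=\sum_yx_y$, $p=x/\Sigma$, and $\bar h=\sum_yp_yh_y$. Differentiating $\phi(x)=-\sum_yx_y\log p_y$ gives

$$q_x(h)=\sum_yx_y(h_y-\bar h)^2=\min_\beta\sum_yx_y(h_y-\beta)^2.$$

The last expression shows both positivity and (3).

*Gini Index*

Here $\phi(x)=\Sigma-\sum_yx_y^2/\Sigma$, and $q_x(h)=2\Sigma\sum_yp_y^2(h_y-\bar h)^2$. For any $\beta$, the Cauchy–Schwarz inequality gives $(\bar h-\beta)^2\le M\sum_yp_y^2(h_y-\beta)^2$. Hence

$$q_x(h)\asymp\Sigma^{-1}\min_\beta\sum_yx_y^2(h_y-\beta)^2,$$

and regularity follows.

*A Loss That Does Not Separate*

The function $\phi_s$ of Section IV is concave and homogeneous. It is jointly smooth in $s>0$ and $x>0$, because on $\{x_M=1\}$ it is a Gaussian convolution in logarithmic coordinates. By compactness, it suffices to show that its form $q_x(h)$ is positive whenever $h\ne0$ and $h_M=0$.

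Suppose that the form vanishes for some $s,x,h$. For $0<s'<s$ we have $\phi_s(x)=E\phi_{s'}(x\circ\Lambda_{s-s'})$. Apply Fatou's lemma to the nonnegative second differences of $-\phi_{s'}$. The form of $\phi_{s'}$ must vanish on $h$ at almost every point with the same last coordinate as $x$. By continuity and homogeneity, it vanishes at every positive point.

The Hessian $H$ of $\phi_{s'}$ is semidefinite, so $H(x)(x\circ h)=0$ for all $x>0$. Thus $\nabla\phi_{s'}(x\circ e^{\tau h})$ does not depend on $\tau$. Differentiating its $y$th component in $x_z$ gives

$$e^{\tau h_z}H_{yz}(x\circ e^{\tau h})=H_{yz}(x).$$

The same identity holds with $e^{\tau h_y}$ in place of $e^{\tau h_z}$, by symmetry. So $H_{yz}=0$ whenever $h_y\ne h_z$. With $J=\{y:h_y=0\}$, it follows that for all $\theta>0$,

$$\phi_{s'}(x)+\phi_{s'}(\theta x)=\phi_{s'}(x^J+\theta x^{J^c})+\phi_{s'}(\theta x^J+x^{J^c}).$$

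Let $s'\to0$ and then $\theta\to0$. The second limit is valid because $\phi$ is nondecreasing and upper semicontinuous. We find that the loss separates, a contradiction.

## Appendix B
## Estimates for Smooth Evidence

*Proof of (19)*

Rescale so that $\tau=1$, and let $T$ have density $p$. Since $2k>d+4$, Fourier inversion and (12) bound the derivatives of $p$ up to order four. On a ball of radius $r\le1$ about $x$, the density therefore differs from its cubic Taylor polynomial by at most $Cr^4$. All norms on cubic polynomials are equivalent, so

$$r^{|\alpha|}|\partial^\alpha p(x)|\le C\big(r^{-d}P(|T-x|\le1)+r^4\big)\qquad(|\alpha|\le3).$$

Use (6), and take $r=e^{-c'|x|^2}$ with $c'$ small.

*Proof of (20)*

If $|\alpha|\le1$, then (19) gives

$$\sum_{t>j}b_t\|\partial^\alpha p_{j,t}\|_1\le C\int_0^1\tau^{-1/2}d\tau,$$

and Markov's inequality finishes the proof.

For $|\alpha|=2$ we adapt the argument of Calderón and Zygmund [16], using the treatment of point masses of Nazarov, Treil, and Volberg [17].

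For real $0\le s<s'\le s_m$, let $j$ be the last index with $s_j\le s$, and let $t$ be the first with $s_t\ge s'$. Put $\kappa(s,s';x)=\partial^\alpha p_{j,t}(x)$. For other $s,s'$, put $\kappa=0$. Define

$$\mathcal T\sigma(s',x)=\int\kappa(s,s';x-z)\,\sigma(ds,dz).$$

Let $\sigma$ place $\sigma_j$ at time $s_j$. The left side of (20) is then the Lebesgue measure of $\{|\mathcal T\sigma|>\lambda\}$ in $\mathbb R^{1+d}$.

By (12), the Fourier transform of $\kappa$ in $x$ is at most $|\xi|^2(1+c(s'-s)|\xi|^2)^{-k}$ in absolute value. The integral of this bound over $s'-s>0$ is bounded uniformly in $\xi$. Young's inequality and Plancherel's theorem show that $\mathcal T$ is bounded on $L^2$.

Next, for a point $(s_j,z)$ and a radius $r$, let

$$Q=[s_j,s_j+r^2)\times\{|x-z|<r\},\qquad Q^*=[s_j,s_j+4r^2]\times\{|x-z|<2r\}.$$

For $(s,z')\in Q$ we claim that

$$\int_{(Q^*)^c}|\kappa(s_j,s';x-z)-\kappa(s,s';x-z')|\,ds'\,dx\le C.\tag{22}$$

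Both kernels vanish for $s'\le s_j$. For $s_j<s'\le s_j+4r^2$, only spatial arguments of length at least $r$ occur. There each kernel has spatial integral at most $Cr^{-2}$, by (19), so this range contributes at most $C$.

For larger $s'$, let $j'$ be the last index with $s_{j'}\le s$. The density $p_{j,t}$ is $p_{j',t}$ averaged over the shift $T_{j+1}+\dots+T_{j'}$, whose mean length is at most $Cr$. The spatial integral in (22) is therefore at most

$$Cr\|\nabla^3p_{j',t}\|_1\le Cr(s'-s_j-r^2)^{-3/2}.$$

Integrating over $s'>s_j+4r^2$ proves (22).

There are finitely many kernels, and each is bounded and uniformly continuous. By approximation, we may therefore assume that $\sigma$ is a finite sum of nonzero point masses $\mu_i$, each at one of the times $s_j$. Choose successively a cylinder $Q_i$ at the $i$th point, with its radius such that

$$G_i=Q_i\setminus\bigcup_{l<i}Q_l$$

has measure $|\mu_i|/\lambda$. Put $g=\lambda\sum_i\operatorname{sign}(\mu_i)1_{G_i}$.

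Since $\|g\|_2^2=\lambda\|\sigma\|$, the set where $|\mathcal Tg|>\lambda/2$ has measure at most $C\|\sigma\|/\lambda$. By (22), the integral of $|\mathcal T(\sigma-g)|$ outside $\bigcup Q_i^*$ is at most $C\|\sigma\|$. So outside that union, this function exceeds $\lambda/2$ on a set of measure at most $C\|\sigma\|/\lambda$.

Finally, select disjoint cylinders from the $Q_i$ greedily, in decreasing order of radius. Every $Q_i^*$ lies in a fixed enlargement of a selected cylinder. Hence

$$\Big|\bigcup Q_i^*\Big|\le C\Big|\bigcup Q_i\Big|=C\|\sigma\|/\lambda.$$

Adding the three bounds proves (20).
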